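# Sequential decomposition of dynamic games with asymmetric information and correlated noise: a dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite horizon games in which $N$ players observe their own types privately and all actions publicly. Initial types may be arbitrarily correlated. Each type then evolves as a function of itself, the actions and a local noise, and in every period the players' noises have a joint law $\mu$. We determine the laws $\mu$ for which all such games can be solved in time polynomial in the horizon $T$.

If $\mu$ is a product, then for fixed finite dynamics a backward-forward recursion computes an $\varepsilon$-perfect Bayesian equilibrium in time polynomial in $T$ and $1/\varepsilon$. If $\mu$ is any other law, however close to a product, there is a single time-invariant game, with rewards in $[-1,1]$, for which no deterministic algorithm running in time $2^{T^c}$ estimates an equilibrium payoff within $0.9T$ for all large $T$. Here $c>0$ is absolute, and no complexity assumption is needed.

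If the players also observe their own noises, the exact condition becomes independence given a public signal. Its necessity is unconditional for two players and for laws of full support, and assumes $\mathrm P\ne\mathrm{PSPACE}$ otherwise. This answers, at the level of noise laws, a question of Vasal on dynamic correlated types.

## I. Introduction

Strategic agents often have private states that are driven by related shocks. Neighboring wind farms face similar weather, and devices on one network see similar traffic. Each agent's past observations then carry information about the past observations of the others, and hence about how to interpret their actions. The game tree grows exponentially with the horizon, so one would like to decompose such a game across time, as dynamic programming does for a single agent.

The common information approach [2] gives such decompositions for several models. Vasal, Sinha and Anastasopoulos [3] and Ouyang, Tavafoghi and Teneketzis [4] treat types that are driven by independent noises. Vasal [1] treats types that are arbitrarily correlated but static. Heydaribeni and Anastasopoulos [5] treat conditionally independent signals about a static hidden state. Tang, Subramanian and Teneketzis [6] give sufficient conditions for compressing a player's information. They also explain why exact equilibria based on the common belief need not exist. Liu and Zhang [7] obtain quasi-polynomial algorithms under observability and information sharing assumptions.

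None of these results covers general types that are both dynamic and correlated. In [1, Remark 6], Vasal conjectures that an infinite regress of beliefs prevents a decomposition in that case, and asks whether some special structure of the dynamics allows one. The failure of a particular belief statistic does not settle the conjecture, since another statistic might work. We therefore ask when *any* efficient method exists.

We classify the problem by the joint law of the noises. Correlation in the initial types is harmless. In contrast, every dependence between the noises, however weak, gives a fixed game that cannot be solved in time $2^{T^c}$, even with error proportional to $T$. If players observe their own noises, the only further tractable laws are those that become independent given a public signal. In some cases with three or more players, this last statement assumes $\mathrm P\neq\mathrm{PSPACE}$. For two players and constant total error, the exponential bound holds even when the private information is exogenous and independent beyond lag one. Thus the independence assumed in [3], [4] is exactly what is needed.

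The closest lower bounds that we know are the NEXP-completeness of decentralized control [8] and the theorem of Feige and Kilian [9] that zero-sum games with a polynomial time referee capture EXP. There the game grows with the instance, and its information structure can be chosen freely. Here one game is fixed, the only input is $T$, all actions are public, and the types interact only through those actions and a prescribed noise law.

Our proof uses [9] and several ideas from cryptography:

- For two players who observe their noises, our boundary is the one that Kilian [11] found for oblivious transfer. We extract a noisy transfer in the manner of [12], [13].
- We compute on shared bits as in [14], [15], and test one correlation by sacrificing another as in [16].
- Storing a machine's memory with untrusted parties goes back to [17], [18]. Chains of reports that check each other appear in [19].

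The additional difficulty here is that the game has finitely many states and no clock. It cannot count repetitions, yet it must drive errors to zero and identify which player cheated. The algorithmic half of the dichotomy is more routine. It combines the belief updates of [1], [3], [4] with a recursion on sets of continuation values, as in [20].

Section II presents the model, and Section III gives two structural lemmas. Section IV states the main results. Section V contains remarks and Section VI concludes. The longer proofs are in the appendices.

### A. Notation

Subscripts denote time and superscripts denote players. We write $-i$ for the players other than $i$, and $x_{1:t}$ for $(x_1,\dots,x_t)$. Addition of bits is $\oplus$. All probabilities and rewards in the description of a game are rational.

## II. General Model

There are $N\ge2$ players. Player $i$ has finite sets of types $\mathcal X^i$, actions $\mathcal A^i$ and noise letters $\mathcal W^i$. The initial profile $X_1$ has an arbitrary law $Q^x$. The noise vectors $W_t=(W_t^1,\dots,W_t^N)$ are i.i.d. with law $\mu$ and independent of $X_1$. Given the past, the actions and $W_t$, the new types are drawn independently as

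$$X^i_{t+1}\sim Q^i(\,\cdot\mid X^i_t,A_t,W^i_t). \tag{1}$$

At time $t$, player $i$ knows $(x^i_{1:t},a_{1:t-1})$. We call these data a *$\mu$-system*. The system has *observed noise* if $X^i_{t+1}$ determines $W^i_t$ for every $i$.

A *$\mu$-game* is a $\mu$-system together with a horizon $T$ and rewards $R^i_t(x_t,a_t)\in[-1,1]$. Player $i$ maximizes $J^i=\mathbb E\sum_{t=1}^T R^i_t(X_t,A_t)$. The model of [1] is the case in which (1) keeps each type fixed.

**Definition 1.** The law $\mu$ is *conditionally product* if there is a signal $\Xi$ such that each $W^i$ determines $\Xi$ almost surely, and $W^1,\dots,W^N$ are independent given $\Xi$.

A product law is the case of a constant signal.

## III. Structural Results

### A. Beliefs under independent noise

In this subsection, assume that either $\mu$ is a product, or $\mu$ is conditionally product and the noise is observed. In the first case take $\Xi_t$ constant. In both cases all players learn the *public event* $o_t=(a_t,\xi_t)$ after period $t$. Let $\nu$ be the law of $\Xi_t$, and let $h$ denote a sequence of public events.

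Take $y^i=(x_1^i,x_t^i)$ as the private state of player $i$. Let $K^i(\cdot\mid y^i,o)$ be the kernel that keeps the first coordinate and moves the second according to $\sum_w\mu^i(w\mid\xi)Q^i(\cdot\mid x^i_t,a,w)$.

A *prescription* $\gamma^i(a^i\mid y^i)$ assigns a mixed action to each private state. Given prescriptions $\gamma_h$ for all $h$, define weights by $\lambda^i_\emptyset(x,x')=\mathbf 1\{x=x'\}$ and

$$\lambda^i_{ho}(\tilde y^i)=\sum_{y^i}\lambda^i_h(y^i)\,\gamma^i_h(a^i\mid y^i)\,K^i(\tilde y^i\mid y^i,o). \tag{2}$$

**Lemma 1.** Suppose the players $-i$ use the prescriptions $\gamma_h$. Whatever strategy player $i$ uses, her belief about $y^{-i}$ after any history of positive probability is

$$\pi(y^{-i}\mid y^i)\ \propto\ Q^x(x_1)\prod_{j\ne i}\lambda^j_h(y^j). \tag{3}$$

*Proof.* The probability of $(x_{1:t},h)$ is $Q^x(x_1)\prod_s\nu(\xi_s)$ times one factor for each player. That factor depends only on $h$ and the player's own trajectory. Condition on the trajectory of player $i$ and sum over the intermediate types of the others. ∎

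We call $y^i$ *possible* at $\lambda$ if $\lambda^i(y^i)>0$ and the right side of (3) is not identically zero.

### B. Squares and keys

A *square* in $\mu$ consists of two players, letters $u\ne u'$ of the first, letters $v\ne v'$ of the second, and a fixed letter for every other player. We require that the resulting $2\times2$ table of values of $\mu$ has at least three positive entries and nonzero determinant.

A *key* in $\mu$ consists of fixed letters, of positive joint probability, for a nonempty set $O$ of players, together with two players outside $O$. We require that, given these letters, some nonconstant random variable is determined by the noise of each of the two players.

**Lemma 2.** If $\mu$ is not conditionally product, then it contains a square or a key. If in addition $N=2$ or $\mu$ has full support, it contains a square.

*Proof.* See Appendix A. ∎

## IV. Dynamic Games with Correlated Noise

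### A. Solution concept and main result

A strategy profile is an *$\varepsilon$-Nash equilibrium* if no player can increase $J^i$ by more than $\varepsilon$. Under a fully mixed profile, Bayes' rule determines the beliefs at every history that can occur. Such a profile is an *$\varepsilon$-perfect Bayesian equilibrium* ($\varepsilon$-PBE) if, at each of these histories, no player can gain more than $\varepsilon$ by changing her entire continuation strategy. Every $\varepsilon$-PBE is an $\varepsilon$-Nash equilibrium.

**Definition 2.** A system is *tractable* if a deterministic algorithm, given $T$, $R_{1:T}$ and $\varepsilon\in(0,1]$, outputs an $\varepsilon$-PBE and its payoffs within $\varepsilon$. It must run in time polynomial in $T$, $1/\varepsilon$ and the length of the input. The polynomial may depend on the system.

**Theorem 1.** Let $\mu$ be a noise law for $N\ge2$ players.

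1. All $\mu$-systems are tractable if and only if $\mu$ is a product.
2. All $\mu$-systems with observed noise are tractable if $\mu$ is conditionally product. The converse holds if $N=2$ or $\mu$ has full support. It holds for every $\mu$ if $\mathrm P\ne\mathrm{PSPACE}$.

Theorem 1 follows from Lemma 2 and Theorems 2, 3 and 5 below.

### B. Decomposition under independent noise

We keep the assumptions of Section III-A. Given weights $\lambda$, prescriptions $\gamma$, and continuation values $V_o(\cdot)\in\mathbb R^N$ for every public event $o$, put

$$
\begin{aligned}
q(y,a)&=R_t(x_t,a)+\sum_{\xi,\tilde y}\nu(\xi)\prod_iK^i(\tilde y^i\mid y^i,a,\xi)\,V_{a,\xi}(\tilde y),\\
V(y)&=\sum_a\prod_i\gamma^i(a^i\mid y^i)\,q(y,a).
\end{aligned}\tag{4}
$$

The *regret* of player $i$ at a possible state $y^i$ is

$$\max_{a^i}\ \mathbb E\big[q^i(Y,a^i,A^{-i})-V^i(Y)\big],$$

where $Y^i=y^i$, the state $Y^{-i}$ has law (3), and $A^{-i}\sim\gamma^{-i}$.

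Let $C_0$ be the constant of Appendix B, and let $\eta=1/\lceil 3C_0T^3/\varepsilon\rceil$. Let $\Gamma$ be the set of prescription profiles whose entries are multiples of $\eta^2$ and at least $\eta$. Let $F(\lambda,\gamma,o)$ be the update (2), followed by rounding each positive entry down to an integer power of $1+\eta$. Let $\Lambda_t$ be the set of weights reachable from $\lambda_\emptyset$ by $t-1$ such updates with $\gamma\in\Gamma$.

*1) Backward recursion.* Set $E_{T+1}(\lambda)=\{0\}$. For $t=T,\dots,1$ and $\lambda\in\Lambda_t$, enumerate all $\gamma\in\Gamma$ and all choices $V_o\in E_{t+1}(F(\lambda,\gamma,o))$. Whenever all regrets are at most $2C_0T^2\eta$, round $V$ toward zero to multiples of $\eta$ and put the result in $E_t(\lambda)$. Store one witness $(\gamma,(V_o)_o)$ for each element.

*2) Forward recursion.* Start from $\lambda_\emptyset$ and any $V\in E_1(\lambda_\emptyset)$. In the public state $(\lambda,V)$, play the stored $\gamma$. After the event $o$, move to $(F(\lambda,\gamma,o),V_o)$.

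**Theorem 2.** Suppose $\mu$ is a product, or $\mu$ is conditionally product and the noise is observed. Then $E_1(\lambda_\emptyset)$ is nonempty, the forward recursion is an $\varepsilon$-PBE, and the system is tractable.

*Proof.* See Appendix B. ∎

### C. Impossibility under correlated noise

In the next two theorems, $c>0$ is an absolute constant. A *fast algorithm* is a deterministic algorithm that runs in time $2^{T^c}$ on input $T$, for all large $T$.

**Theorem 3.** Suppose $\mu$ is not a product. After renumbering the players, there are $\mu$-games $G$ and $G'$ with time-invariant rewards and deterministic initial types, for which no fast algorithm does either of the following for all large $T$:

(a) estimate, within $0.9T$, the payoff $J^1$ in some $\frac{T}{100N}$-Nash equilibrium of $G$;

(b) estimate, within $0.4$, the probability that player 1 takes a designated first action in some $\frac{T}{100N}$-Nash equilibrium of $G'$.

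Both games are zero-sum if $N=2$. Both can be taken with observed noise if $\mu$ contains a square.

*Proof.* See Appendices C and D. ∎

Neither control of the private information nor its persistence is needed.

**Theorem 4.** Suppose $N=2$ and $\mu$ is not a product. There is a zero-sum $\mu$-game with types $X^i_t=(A_{t-1},Y^i_t)$ and the following properties.

- The process $Y_t$ is an uncontrolled Markov chain, and $Y_{t+1:T}$ is independent of $Y_{1:t-1}$.
- The rewards are time-invariant, apart from a fixed terminal reward.
- No fast algorithm estimates the value within $1/4$ for all large $T$.

**Theorem 5.** If $\mu$ contains a key, there is a fixed $\mu$-system with observed noise for which the following problem is PSPACE-hard. Given $T$, $R_{1:T}$ and $1/\varepsilon$ in unary, estimate within $\varepsilon$ the payoffs of some $\varepsilon$-Nash equilibrium.

Theorems 4 and 5 are proved in Appendix E.

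## V. Remarks

**Remark 1.** Let two players observe fair coins with correlation $\rho\in[0,1]$. The game in Theorem 3 depends on $\mu$ only through the letters of the square. Hence one and the same game is exponentially hard for every rational $\rho\in(0,1)$. By Theorem 2 it is tractable at $\rho=0$ and at $\rho=1$.

**Remark 2.** *Idea of the lower bound.* A square lets two finite types jointly hold a hidden state that neither player knows. The players choose how long to suppress errors, and random audits make a premature choice unprofitable. The resulting hidden automaton stores an unbounded tape in the players' own memories, in shares that it can check. It can therefore referee the games of [9].

**Remark 3.** The strategies of Theorem 2 depend on a continuation value as well as on beliefs. They need not be structured equilibria in the sense of [1]. The degree of the polynomial depends on the sizes of the type, action and signal sets.

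**Remark 4.** We classify noise laws, not individual kernels. A particular system with correlated noise can be easy, for example if the types are redrawn afresh in each period. The lower bounds concern deterministic algorithms and infinitely many horizons. We have not optimized $c$. Two-player zero-sum games can always be solved in time $2^{O(T)}$ [10].

## VI. Conclusion

We determined which noise laws allow every game with locally evolving private types to be solved in time polynomial in the horizon. Initial correlation is compatible with a sequential decomposition, and so is a publicly observed common shock. Any other dependence between the noises rules out a general efficient method, whatever statistic it uses. In some cases with three or more players and observed noise, this conclusion assumes $\mathrm P\ne\mathrm{PSPACE}$. The classification of individual kernels remains open.

## Appendix A: Proof of Lemma 2

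We use one elementary fact. Suppose a law is positive on a product set, and all its $2\times2$ minors, with the remaining coordinates fixed, vanish. Then it is a product, because its logarithm has zero mixed differences.

Let $N=2$ and suppose there is no square. Then a $2\times2$ table with three positive entries has four. So each connected component of the bipartite support graph is complete. All minors vanish on each component, and the index of the component is a signal as in Definition 1.

Now let $N\ge3$. A *slice* is the conditional law of $W^{-k}$ given one value of $W^k$. We claim that if all slices are products, then $\mu$ is conditionally product.

If two points of the support agree in some coordinate, they lie in one slice. Hence every coordinatewise mixture of them lies in the support. Let $B=\prod_iB^i$ be a maximal nonempty product subset of the support. Suppose a support point $w$ has $w^k\in B^k$ and $w^l\notin B^l$.

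Take any $y\in B$, and let $y'\in B$ be $y$ with coordinate $k$ replaced by $w^k$. Mixing $y'$ with $w$ shows that $y'$, with coordinate $l$ replaced by $w^l$, is in the support. This point agrees with $y$ in a third coordinate. Mixing again shows that $y$, with coordinate $l$ replaced by $w^l$, is in the support. So $w^l$ can be added to $B^l$, contradicting maximality.

The support is therefore a union of product sets with disjoint sides. On each of them the minors vanish, since each minor lies in a slice. This proves the claim.

Thus if $\mu$ is not conditionally product, some slice is not a product. If that slice is conditionally product, its signal is nonconstant and gives a key. Otherwise we apply induction to the slice. A square or key in the slice is also one in $\mu$. Finally, a law of full support contains no key. ∎

## Appendix B: Proof of Theorem 2

*Running time.* Positive weights in $\Lambda_t$ lie between $(\eta\kappa/2)^T$ and $1$, where $\kappa$ is the least positive entry of the kernels $K^i$. So each coordinate takes polynomially many values, each of polynomial bit length. Continuation values lie in $[-T,T]$. All dimensions and the number of public events are fixed. Hence the enumeration takes polynomial time.

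*Stability.* Let $(\gamma_h)$ have all entries at least $\eta$, and let $\hat\gamma_h\in\Gamma$ differ from $\gamma_h$ by at most $\eta^2$ in each entry. Compute $\lambda_h,V_h$ exactly from $\gamma$ by (2) and (4). Compute $\hat\lambda_h,\hat V_h$ from $\hat\gamma$ with rounding.

The weights have the same zeros, and each update changes their ratio by a factor $1+O(\eta)$. So the beliefs (3) differ by $O(T\eta)$ in total variation. Each backward step adds $O(T\eta)$ to the error in the values. Therefore both values and regrets differ by at most $C_0T^2\eta$, where $C_0$ depends only on the system. We take $C_0\ge2\max_i|\mathcal A^i|$.

*Nonemptiness.* Regard each triple $(i,h,y^i)$ as an agent who chooses a mixed action with entries at least $\eta$. The set of possible states does not depend on these choices. At a possible state, the expected value of $q^i$ for each action is continuous in the profile.

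By Kakutani's theorem, there is a profile at which all agents at possible states best respond within the constraint. Its regrets are at most $2T|\mathcal A^i|\eta\le C_0T^2\eta$. Round this profile into $\Gamma$. By stability and backward induction, $\hat V_h\in E_t(\hat\lambda_h)$ for every $h$ of length $t-1$.

*Equilibrium.* Apply stability to the output of the forward recursion, with $\gamma=\hat\gamma$. Its exact regrets are at most $3C_0T^2\eta$. By Lemma 1, these regrets bound the gains from one-period deviations at every private history, whatever the player did before. Telescoping over the remaining periods bounds the gain from any deviation by $3C_0T^3\eta\le\varepsilon$. Averaging the initial $\hat V$ under $Q^x$ gives the payoffs within $\varepsilon$. ∎

## Appendix C: Referees, Mediators and Games

A *referee* is a one-tape Turing machine started on a blank tape. In each step it receives a private bit from each of two players, tosses a private coin, and sends a private bit to each. It also displays a public *sign*, which favors player 1 if it is $+1$ and player 2 if it is $-1$.

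A *mediator* is a finite automaton with a hidden state. In each round it receives a private message from each player and draws fresh random bits. It then updates its state, sends private replies, and displays a public sign. Messages and replies are bit strings of fixed length.

A player *holds $[m,m']$ with probability $q$* if she has a strategy with the following property. Against every strategy of her opponent, with probability at least $q$, the sign favors her after each of the steps (or rounds) $m,\dots,m'$.

We use the following published result.

**Fact (Feige and Kilian [9]).** Every language in EXP has a probabilistic polynomial time verifier, exchanging private messages with two competing players, with the following property. On an input of length $n$ in the language, player 1 can force acceptance with probability at least $1-1/n$. On any other input of length $n$, player 2 can force rejection with probability at least $1-1/n$.

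Put $n_k=2^{k!}$.

**Lemma 3.** There are signs $b_k$ and an integer $e$ such that:

1. A deterministic machine that halts within $2^{n_k}$ steps on input $1^{n_k}$, for all large $k$, fails to output $b_k$ for infinitely many $k$.
2. For each $\theta=\pm1$ there is a referee against which, for all large $k$, the player favored by $\theta b_k$ holds $[n_k^e,n_{k+1}]$ with probability $1-1/n_k$.

*Proof.* Fix a standard enumeration $M_1,M_2,\dots$ in which every machine occurs infinitely often. Put $b_k=-1$ if $M_k$ outputs $+1$ on $1^{n_k}$ within $2^{n_k}$ steps, and put $b_k=+1$ otherwise. This gives part 1.

The language $\{1^{n_k}:\theta b_k=+1\}$ is in EXP. For $k=1,2,\dots$ in turn, the referee writes $1^{n_k}$, runs the verifier with fresh coins, and then displays the verdict. We pad all computations so that messages are exchanged at steps fixed in advance. Timing then reveals nothing, and earlier runs give the opponent no information about the current one.

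The $k$-th verdict appears by step $n_k^e$, for a suitable $e$ and all large $k$. It is not replaced before $1^{n_{k+1}}$ has been written. ∎

**Lemma 4.** For every referee and $\delta>0$ there are a mediator and a constant $C$ with the following property. A player who holds $[m,m']$ with probability $q$ against the referee holds $[Cm^2,m']$ with probability $q-\delta$ against the mediator.

*Proof.* First give the mediator two stacks. It stores the tape, with the head position marked, on one of them. It simulates each step by moving the whole tape between the stacks a fixed number of times, and it appends one blank cell per step. It performs at most one push or pop per round, in an order fixed in advance. Step $m$ is completed between rounds $m$ and $Cm^2$.

We now remove the stacks. Let $\mathbb F$ be a finite field of characteristic two, large enough to encode the stack alphabet, with $|\mathbb F|\ge3/\delta$. For $u\in\mathbb F^4$ put

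$$H_\kappa(u)=u_0+u_1\kappa+u_2\kappa^2+u_3\kappa^3.$$

For each stack the mediator keeps only a *seal* $\sigma=(\kappa,h^1,h^2)\in\mathbb F^3$.

- To push a symbol $y$, it draws $u^1,u^2\in\mathbb F^4$ uniformly subject to $u^1+u^2=(\sigma,y)$, and sends $u^i$ to player $i$. It draws a fresh uniform $\kappa'$ and keeps the seal $(\kappa',H_{\kappa'}(u^1),H_{\kappa'}(u^2))$.
- To pop, it asks each player for her share of the top record and receives $\hat u^i$. If exactly one player fails the test $H_\kappa(\hat u^i)=h^i$, it fixes the sign against her forever. Otherwise it reads the symbol and the previous seal from $\hat u^1+\hat u^2$.

Let player $i$ return her shares faithfully and use her strategy against the referee. Let $j$ be her opponent. Consider the ideal process in which the mediator retains all records and ignores the returned shares. It agrees with the real process until $j$ first returns a false share.

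In the ideal process we may draw the shares of $j$ first, as independent uniform vectors. So the strategy of $j$ induces a strategy against the referee. The elements $\kappa$ affect only the seals and the shares of $i$. They are therefore independent of the view of $j$ and of the simulated run.

At the first false return, $H_\kappa(\hat u^j-u^j)$ is thus a nonzero polynomial of degree at most three, evaluated at an independent uniform point. It vanishes with probability at most $\delta$. If it does not vanish, the sign favors $i$ from then on. ∎

Call players $3,\dots,N$ *helpers*.

**Lemma 5.** Suppose $\mu$ contains a square on players 1 and 2. For every mediator and rational $\delta\in(0,1)$, there is a $\mu$-game with observed noise, deterministic initial types, and time-invariant rewards depending only on types, such that:

1. Each helper can guarantee reward $0$ in every period, and $0\le R^1+R^2\le-2\sum_{j\ge3}R^j$.
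2. Suppose player $i\in\{1,2\}$ holds $[m,T]$ with probability $q$ against the mediator, where $m\ge1$ and $T\ge2$. Then she has a strategy that, against all strategies of the others, gives her reward $+1$ in every period $t\in[\sqrt T,T]$ with probability at least
$$q-\delta-\frac1T-\frac{C'm\log T}{\sqrt T}.$$

The constant $C'$ depends only on $\mu$, $\delta$ and the mediator.

*Proof.* **Conventions.** A type consists of finitely many registers, the last noise letter, the last private coins drawn by the kernel, and a *flag*. It also contains a program counter and a sign register. These last two are functions of the public actions and are the same for all players.

An action has a prescribed part. For players 1 and 2 it also has a free part in $\{0,1,\text{pass}\}$. When we say that a player *announces* a function of her type, we mean that this value is the prescribed part. Any other value raises her flag permanently.

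The rewards are as follows.

- A helper receives $-1$ if flagged and $0$ otherwise.
- If some helper is flagged, players 1 and 2 both receive $+1$.
- Otherwise $R^2=-R^1$. If exactly one of players 1 and 2 is flagged, she receives $-1$. If both are flagged, $R^1=0$. If neither is, $R^1$ equals the sign register.

This gives part 1. We now describe the program.

**Step 1: noisy boxes.** Write $\mu_{uv}$ for the entries of the square. Label its letters so that $\mu_{uv}\mu_{u'v}>0$ and

$$P:=\mu_{uv}\mu_{u'v'}>P':=\mu_{uv'}\mu_{u'v}.$$

A *trial* collects four new noise vectors, grouped into pairs numbered $0$ and $1$. Each player announces whether her condition below holds.

- A helper: all four letters equal her fixed letter.
- Player 1: each pair is $(u,u')$ or $(u',u)$. Encode these two cases as $0$ and $1$, obtaining bits $e_0,e_1$.
- Player 2: one pair is $(v,v)$, and the other is $(v,v')$ or $(v',v)$. Let $\beta$ be the number of the latter pair, and encode its two cases as $s=0$ and $s=1$.

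Trials are repeated until all the conditions hold. An outcome $(e_0,e_1,\beta,s)$ has probability $\mu_{uv}\mu_{u'v}P$ if $s=e_\beta$, and $\mu_{uv}\mu_{u'v}P'$ otherwise.

Put $\alpha=e_0\oplus e_1$ and $r=e_0$. Then player 1 holds $(\alpha,r)$, player 2 holds $(\beta,s)$, and

$$r\oplus s=\alpha\beta\oplus Z. \tag{5}$$

Here $\alpha,\beta,r,Z$ are independent, the first three are uniform, and $\mathbb P(Z=1)=p:=P'/(P+P')<1/2$. We call this a *box* with *error* $Z$. The *mask* of player 1 is $\alpha$, and that of player 2 is $\beta$. One player's half of the box, the other player's mask, and the error are mutually independent.

**Step 2: multiplication.** Suppose player 1 holds a bit $\phi$ and player 2 holds a bit $\psi$. Using a box, they announce $D=\phi\oplus\alpha$ and $E=\psi\oplus\beta$. They store the shares $r\oplus\phi E$ and $s\oplus D\beta$. By (5), these shares add up to $\phi\psi\oplus Z$.

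**Step 3: cleaning a box.** Generate a *candidate* box $(\alpha,r;\beta,s)$ with error $Z$. Then repeat the following comparison.

Generate another box, with error $Z'$, and use it to multiply $\alpha$ and $\beta$. Player 1 announces her share of the product plus $r$, and player 2 announces her share plus $s$. The sum of these two announcements is the public *reading* $Z\oplus Z'$. Each of the two players then uses her free part either to pass or to *declare* a bit $\hat Z$.

The comparisons stop at the first declaration, with ties resolved in favor of player 1. The register $s$ is replaced by $s\oplus\hat Z$. Only then does the kernel of player 1 draw a coin, which she announces.

- With probability $\delta$, the candidate is *delivered* for use.
- With probability $1-\delta$, it is *audited*, and both players announce their halves. If $r\oplus s\ne\alpha\beta$, the sign register is fixed against the declarer forever. Otherwise the candidate is discarded and Step 3 restarts.

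The types do not count the comparisons, so they remain finite.

**Step 4: running the mediator.** Write one round of the mediator as a fixed circuit of AND gates, XOR gates and constants. Each wire value is stored as the sum of two shares, one in each player's type. The hidden state is kept in this form between rounds.

For a random input bit, each kernel draws a share. For a message bit of player $i$, her kernel draws her share, and her next free bit becomes the other share (pass counts as $0$). She can thus enter any bit she likes.

XOR gates are computed locally. For an AND gate we use

$$(y^1\oplus y^2)(z^1\oplus z^2)=y^1z^1\oplus y^2z^2\oplus y^1z^2\oplus z^1y^2.$$

Each of the last two terms is computed by Step 2 with a newly delivered box.

At the end of the round, each player announces her shares of the other's reply. Both announce their shares of the sign, and the sign register is updated.

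**Step 5: the strategy.** Player $i$ always makes the prescribed announcement. She chooses her messages by applying her strategy against the mediator to the replies and signs that she receives. Let $L$ be the least odd integer that is at least $(1/2-p)^{-2}\ln T$. She passes until the current candidate has $L$ readings, and then declares their majority.

We may assume that the others also make the prescribed announcements. Indeed, their first violation gives $i$ reward $+1$ in all later periods. The helpers then have no choices. Let $j$ be the opponent of $i$, and let $\tau$ be the time of the first declaration with $\hat Z\ne Z$.

**Step 6: simulation.** We claim that, until $\tau$, player $j$ can reproduce the run while playing against the mediator itself.

Before $\tau$ every delivered box is correct, so the shares on each wire add up to its true value. The shares of $j$, and the messages she enters, are functions of her own view. Each random input of the circuit is uniform and independent of that view, because it includes a fresh coin of $i$.

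To simulate her view, $j$ draws for herself the failed trials, the unused noise, the audit coins, her own coins, her halves of the boxes, and all the errors. The declarations of $i$ are functions of the readings. The remaining announcements and free bits of $i$ are of four kinds.

1. *A padded message bit, or $D$ or $E$ in a multiplication.* The pad is a coin or mask of $i$ that is used as a pad only once. It is uniform and independent of the earlier view, the errors, the mediator's variables and the padded bit. This is also true for the mask of a delivered candidate, since each comparison exposed that mask only under another fresh pad. So the announced value is a fresh uniform bit.
2. *The last announcement of a comparison.* It equals the corresponding announcement of $j$ plus $Z\oplus Z'$.
3. *Half of an audited box.* It is determined by the half of $j$, the error, and a mask that is still uniform. The box is not used again.
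4. *A share of the sign, or of the reply to $j$.* It equals that output plus the share of $j$.

By induction over the announcements, $j$ can generate all of these with the correct joint law, using only her own randomness and what the mediator tells her. After $\tau$ she sends arbitrary messages. This proves the claim.

Hence, with probability at least $q$, the sign favors $i$ after each of the rounds $m,\dots,T$ that is completed before $\tau$.

**Step 7: errors and delays.** There are at most $T$ candidates. By Hoeffding's inequality, the majority of $L$ readings is wrong with probability at most $e^{-2L(1/2-p)^2}\le T^{-2}$. So the declaration at $\tau$ is made by $i$ with probability at most $1/T$.

If it is made by $j$, it is audited with probability $1-\delta$, since the coin is drawn afterwards. The sign is then fixed in favor of $i$ within a bounded number of periods, and it does not change in the meantime.

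Player $j$ cannot delay the program. A candidate uses at most $L+1$ boxes, a box takes $O(1)$ expected time, and a delivery takes $1/\delta$ candidates on average. So the expected time until either $m$ rounds are completed or $\tau$ occurs is $O(mL)$. By Markov's inequality, this time, plus the bounded audit delay, reaches $\sqrt T$ with probability $O(m\log T/\sqrt T)$.

At most $T$ rounds are completed in $T$ periods. A union bound now gives part 2. ∎

## Appendix D: Proof of Theorem 3

We first reduce to a law that contains a square. If $\mu$ contains none, let the kernel of each player replace $W^i_t$ by a letter $\tilde W^i_t$. This letter equals $W_t^i$ with probability $1/2$ and is uniform otherwise. The kernel uses and records only $\tilde W^i_t$.

The law $\tilde\mu$ of the new letters has full support. It is the image of $\mu$ under a tensor product of invertible linear maps, so it is not a product. A conditionally product law of full support has a constant signal. Thus $\tilde\mu$ is not conditionally product, and it contains a square by Lemma 2. Every $\tilde\mu$-game is realized in this way as a $\mu$-game.

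Apply Lemmas 3, 4 and 5 with $\delta=1/300$, and put $T_k=n_k^{6e}$. For large $k$ we have $T_k\le n_{k+1}$ and $n_k^{2e}\log T_k=o(\sqrt{T_k})$. We obtain games $G_\theta$, for $\theta=\pm1$, with the following property for all large $k$.

> $(\ast)$ The player favored by $\theta b_k$ can secure reward $+1$ throughout $[\sqrt{T_k},T_k]$ with probability at least $0.99$. In particular, she can guarantee a payoff of $0.97\,T_k$.

Put $\epsilon=1/(100N)$. In an $\epsilon T$-Nash equilibrium, each helper receives at least $-\epsilon T$. By Lemma 5,

$$J^1+J^2\le2(N-2)\epsilon T. \tag{6}$$

*(a)* Let $G=G_{+1}$ and $T=T_k$. By $(\ast)$, the player favored by $b_k$ receives at least $(0.97-\epsilon)T$. Together with (6), this gives $|J^1-b_kT|\le0.05T$. Any estimate within $0.9T$ therefore has sign $b_k$.

*(b)* In $G'$ the rewards of the first period are zero. Player 1 selects $\theta=+1$ by a designated action and $\theta=-1$ by any other action. Then $G_\theta$ is played. Let $T=T_k+1$, and let $q$ be the equilibrium probability that $\theta\ne b_k$.

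For large $k$, player 1 can guarantee $0.96T$ by choosing $\theta=b_k$. Player 2 can obtain at least $(0.96q-(1-q))T$ by using $(\ast)$ whenever $\theta\neq b_k$. The bound (6) still holds, so

$$0.96+(1.96q-1)-2\epsilon\le2(N-2)\epsilon .$$

Hence $q<0.05$, and an estimate within $0.4$ determines $b_k$.

Take $c=1/(12e)$. In either case, a fast algorithm would compute $b_k$ from $1^{n_k}$ in time $2^{O(\sqrt{n_k})}$ for all large $k$. This contradicts Lemma 3. ∎

## Appendix E: Proofs of Theorems 4 and 5

### Proof of Theorem 4

Write the dynamics of $G$ as $X^i_{t+1}=f^i(X^i_t,A_t,U^i_t)$. Here $U^i_t$ consists of the noise letter and the coins that the new type records. The vectors $U_t$ are i.i.d. Identify each type set of $G$ with a cyclic group, and let the $P^i_t$ be independent uniform elements of these groups.

In the new game, the private information is

$$Y^i_t=(P^i_{t-1},P^i_t,U^i_{t-1}),$$

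with dummy entries at $t=1$. This process has the stated properties.

An action is a pair $(a^i_t,m^i_t)$, where $a^i_t$ is an action of $G$ and the report $m^i_t$ is a group element. Put $\hat X^i_t=m^i_t-P^i_t$. The report is *correct* if

$$\hat X^i_t=f^i(\hat X^i_{t-1},a_{t-1},U^i_{t-1}),$$

or, at $t=1$, if $\hat X^i_1$ is the initial type of $G$. Correctness is determined by the current type and action. A player pays her opponent $2/3$ for each incorrect report. The terminal reward of player 1 is $R^1(\hat X_T)/3$.

Let $T=T_k$. Let the player favored by $b_k$ report correctly and follow $(\ast)$. Her reports are independent uniform elements, so they reveal nothing. If her opponent ever reports incorrectly, she receives at least $1/3$. Until that happens, the run is a run of $G$. She therefore guarantees $0.98/3>1/4$. An estimate of the value within $1/4$ determines $b_k$, contradicting Lemma 3 as before. ∎

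### Proof of Theorem 5

We reduce from quantified Boolean formulas in conjunctive normal form. The use of a hidden random clause follows [21]. Repeat clauses so that there are $m=2^\ell$ of them, numbered $0,\dots,m-1$.

Let players 1 and 3 share the key, and let player 2 belong to $O$. Players other than 1 and 2 have one action and zero rewards. The game between players 1 and 2 is zero-sum.

The fixed kernels execute instructions from a finite list, which player 2 selects as part of her action. The rewards $R_t$ make her pay player 1 a fine of $1/2$ whenever she departs from the schedule below. All other rewards are multiplied by $1/(8T)$, so their total is at most $1/4$ in absolute value. We may therefore assume that she follows the schedule.

*First phase.* Fix two values $\xi\ne\xi'$ of the key that have positive probability. The phase consists of $\ell$ pairs of periods. In each pair, the type of each player in $O$ checks that both of her letters are the fixed ones. The types of players 1 and 3 check that the two key values are $(\xi,\xi')$ or $(\xi',\xi)$, and encode the order as a bit.

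A failed check is recorded permanently and makes all later rewards, other than fines, zero. We may thus condition on the event that all checks succeed. Its probability is $p_0^\ell$ for a fixed rational $p_0>0$. On this event, players 1 and 3 see the same independent uniform bits $\zeta_1,\dots,\zeta_\ell$, and player 2 learns nothing about them.

The type of player 3 contains a bit $\Theta$, initially $0$. After each pair of periods, it is overwritten by the new bit with probability $1/2$. Put $I=\sum_l2^{l-1}\zeta_l$. Then $I$ is uniform on $\{0,\dots,m-1\}$ and known to player 1. Given everything that players 1 and 2 ever observe,

$$\mathbb P(\Theta=1)=I/m. \tag{7}$$

*Second phase.* The variables are assigned publicly in the order of the quantifiers. Player 2 assigns the existential variables and player 1 assigns the universal ones.

After each assignment, player 1 enters bits $s_0,\dots,s_m$, one per period. Each bit is the sum of her action and a fresh coin in her type, so it is hidden from player 2. For the bit $s_l$ she receives

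$$s_l\Big(\Theta-\frac{l-1/2}{m}\Big).$$

Her type sets a permanent bit SAT if $s_l=1$, $s_{l+1}=0$, and the value just assigned satisfies clause $l$. The schedule supplies the set of values that satisfy that clause. In a final period she pays $1/(2m)$ if SAT is set.

Call $s_l$ *truthful* if it equals $\mathbf 1\{I\ge l\}$. By (7), each untruthful entry costs at least $1/(2m)$ in conditional expectation. Let $M$ be the expected total of the rewards for the entries when all are truthful. It is computable in polynomial time. With truthful entries, SAT is set exactly when the assignment satisfies clause $I$.

If the formula is true, player 2 follows a winning assignment strategy. Then either SAT is set or some entry is untruthful. So player 1 obtains at most $M-1/(2m)$.

If the formula is false, player 1 enters truthfully and follows a winning assignment strategy that ignores $I$. The final assignment is independent of $I$ and falsifies some clause. So she obtains at least $M-1/(2m)+1/(2m^2)$.

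After scaling, the two cases are separated by a gap of $p_0^\ell/(16Tm^2)$ at a computable threshold. This gap is inverse polynomial in the size of the formula. The payoff of any $\varepsilon$-Nash equilibrium is within $\varepsilon$ of the value. Taking $\varepsilon$ below a quarter of the gap decides the formula. ∎
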